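# A Short Proof of the Clustering Guarantees for Fed-SC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fed-SC is a one-shot federated subspace clustering scheme due to Xie et al. Its two guarantees, one for sparse subspace clustering (SSC) at the server and one for thresholding (TSC), were deduced from two separate bodies of centralized theory. We give a short, self-contained proof of both. A single comparison lemma, proved by Jensen's inequality, excludes false connections for either server algorithm, and a closest-pair argument gives connectivity. We keep the original affinity conditions, improve the probability bounds, and reduce the TSC constant $18(12\pi)^{d-1}$ to $2^{d+1}$. The original proof uses the property that the dual directions defining the incoherence include those of the local problems. We make this explicit and show that the guarantees are false without it.**

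***Index Terms*—Federated clustering, subspace clustering, Gaussian comparison, nearest-neighbor graphs**

## I. Introduction

Federated subspace clustering groups points that lie on a union of subspaces and are stored on many devices. In the scheme Fed-SC of Xie et al. [1], each device clusters its data by SSC [2] and uploads one random unit vector per cluster. The server then clusters these samples by SSC or by TSC [3].

The main theorems of [1] state that, with high probability, the first variant makes no false connections and the second clusters exactly. Their proofs reduce to [4, Theorems 2.5 and 2.8] and [3, Theorem 2], which contain nearly all of the work. We prove the guarantees directly. Beyond elementary facts, we use only linear programming duality and the inequalities of Jensen, Markov and Hoeffding. The contributions are the following.

- One lemma replaces the spherical cap and concentration estimates used to exclude false connections in both analyses. It works at the radius $\sqrt{1+d/a^2}$, where a uniform unit vector compares directly with one Gaussian variable. No case distinction on dimension or sampling density is needed.
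- Connectivity follows from the closest pair of points in different components. This requires no partition of the sphere and widens the admissible range of the TSC parameter.
- We make one necessary correction. The incoherence in [1] is defined through the dual directions of the pooled data, and the proof there asserts that these include the local ones. We prove the theorems for the local directions, and hence whenever that assertion holds. With the pooled directions alone, the theorems are false.

Section II reviews earlier proofs. Sections III and IV fix the setting and the scheme. Section V states and proves the guarantees, Section VI gives the counterexample, and Section VII concludes.

## II. Related Work

### A. Centralized Subspace Clustering

Soltanolkotabi and Candès [4] analyze SSC through a dual certificate. They control its direction by Borell's concentration inequality and a cap estimate. They control its length by the inradius bound of Alonso-Gutiérrez [5], whose proof counts facets and estimates cap integrals separately in different ranges of the sampling density. Later analyses, such as [6], follow the same route.

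We retain three ideas from this work: the certificate, its rotation invariance, and the facet count, which appears below as a count of vertices. The analytic estimates are all replaced by Lemma 3. Conditioning a Gaussian vector on its direction, as we do there, is a standard device. The fact that connected components span their subspaces under general position is taken from [1], [7].

### B. Nearest-Neighbor Graphs

Heckel and Bölcskei [3] exclude false connections for TSC by specializing a theorem on noisy data. They prove connectivity using an equal-area partition of the sphere into cells of controlled diameter, together with occupancy estimates. The same method is used in [8].

Our Lemma 4 instead adapts a familiar argument from planar nearest-neighbor graphs, in which an extremal pair forces one crowded region and one empty region [9], [10]. Our empty region is the ball that defines the Gabriel graph [11]. A related comparison between nearest-neighbor graphs and minimal spanning trees appears in [12].

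## III. Preliminaries and Problem Formulation

### A. Subspace Clustering

The data are noiseless unit vectors. Each has a label $\ell\in[L]$ and lies in a subspace $\mathcal S_\ell$ of dimension $d_\ell$. Families of points are indexed, so repetitions are allowed. The norm $\|\cdot\|$ is Euclidean.

**SSC** writes each point as a linear combination of the others, with coefficients of least $\ell_1$ norm, and joins it to the points with nonzero coefficients.

**TSC** joins each point to its $q$ nearest neighbors in the distance $\operatorname{dist}(x,y)=\arccos|\langle x,y\rangle|$. Ties are broken by a fixed order of the points.

Both graphs are undirected. A graph has the *self-expressiveness property* (SEP) if no edge joins different labels. It gives *exact clustering* if its components are the $L$ label classes. In that case spectral clustering returns these classes [13].

### B. Federated Setting

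There are $Z$ devices. Table I lists the notation.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $X_\ell$, $X_\ell^{(z)}$ | Points with label $\ell$, in total and on device $z$ |
| $Z_\ell$ | Number of devices with $X_\ell^{(z)}$ nonempty |
| $N'_\ell$ | Smallest size of a nonempty $X_\ell^{(z)}$ |
| $r'$ | Largest number of local clusters on a device |
| $\Theta_\ell$, $n_\ell$ | Uploaded samples with label $\ell$, and their number |
| $\rho_\ell$ | The density $(Z_\ell-1)/d_\ell$ |

## IV. Federated Subspace Clustering

Fed-SC has three phases.

1. Each device builds its SSC graph, whose connected components are its local clusters. For each cluster it uploads an independent uniform unit vector from the span of that cluster.
2. The server builds the SSC or TSC graph of the samples and segments it into $L$ groups by spectral clustering.
3. Each data point inherits the group of its cluster's sample.

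The *induced graph* joins two data points if they share a local cluster or if their samples are adjacent. SEP and exact clustering for Fed-SC refer to this graph.

**Remark 1.** As in the analysis of [1] (Remark 1 and Lemma 2 there), the local clusters are the connected components. The eigengap heuristic, which [1] uses to estimate their number in practice, is covered by neither proof.

## V. Theoretical Guarantees

### A. Definitions

**Definition 1** (Dual point). Let $Y$ be a finite family of unit vectors spanning $\mathcal S$, and put
$$Q(Y)=\{\nu\in\mathcal S: |\langle \nu,y\rangle|\le1\text{ for all }y\in Y\}.$$
For a unit vector $x\in\mathcal S$, the dual point $\nu(x,Y)$ is the maximizer of $\langle x,\cdot\rangle$ on $Q(Y)$ that has least norm. It is unique, and it is nonzero because $x\in Q(Y)$. Its normalization is the *dual direction*.

**Definition 2** (Active subspace incoherence). Let $\alpha(\ell)$ be the set of labels $k\ne\ell$ that share a device with $\ell$. Let $V_\ell$ be any finite set of unit vectors containing the direction of $\nu(x,X_\ell^{(z)}\setminus x)$ for every $z$ and every $x\in X^{(z)}_\ell$. Put
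$$\tilde\mu_\ell=\max\{|\langle v,y\rangle|: v\in V_\ell,\ y\in X_k,\ k\in\alpha(\ell)\},$$
with $\tilde\mu_\ell=0$ if $\alpha(\ell)$ is empty.

**Definition 3** (Inradius). Let $r(\mathcal P(Y))$ be the radius of the largest ball of $\mathcal S_\ell$ inside $\mathcal P(Y)=\operatorname{conv}(\pm Y)$. Put
$$\gamma_\ell=\min_{\tilde X\subseteq X_\ell,\ |\tilde X|=N'_\ell}\ \min_{x\in\tilde X}\ r(\mathcal P(\tilde X\setminus x)).$$

**Definition 4** (Affinity). Let $P_\ell$ be the orthogonal projection onto $\mathcal S_\ell$. Then $\operatorname{aff}(\mathcal S_\ell,\mathcal S_k)$ is the Frobenius norm of $P_\ell$ restricted to $\mathcal S_k$. Its square is the sum of the squared cosines of the canonical angles.

**Definition 5** (Local conditions). The *local conditions* hold if, for every $\ell$:

- each nonempty $X_\ell^{(z)}$ has at least $d_\ell+1$ points, any $d_\ell$ of which are linearly independent (general position);
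- $\gamma_\ell>\tilde\mu_\ell$ (the active deterministic condition).

**Definition 6** (Constants). Let $F(a)=\Pr(|g|\le a)$ for a standard Gaussian variable $g$. For $\rho>1$, define $a(\rho)>0$ and $c(\rho)>0$ by
$$2e\rho\,F(a(\rho))^{\rho-1}=e^{-\sqrt\rho},\qquad c(\rho)^{-2}=8+\frac{64\log\rho}{a(\rho)^2}.\tag{1}$$

Both functions are continuous. As $\rho\to\infty$ we have $1-F(a(\rho))\sim\rho^{-1/2}$, so $a(\rho)^2\sim\log\rho$ and $c(\rho)\to1/\sqrt{72}$. In particular, $c$ is bounded below by a positive constant on every interval $[\rho_0,\infty)$ with $\rho_0>1$.

### B. Main Theorems

**Theorem 1** (Fed-SC with SSC). *Assume the local conditions and let $t\ge1$. Suppose that, for every $\ell$, we have $\rho_\ell>1$ and*
$$c(\rho_\ell)\sqrt{\log\rho_\ell}>\max_{k\ne\ell}\ t\log[Lr'Z_\ell(r'Z_k+1)]\,\frac{\operatorname{aff}(\mathcal S_\ell,\mathcal S_k)}{\sqrt{d_k}}.\tag{2}$$
*Then SEP holds with probability at least*
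$$1-\sum_\ell Z_\ell e^{-\sqrt{d_\ell}\sqrt{Z_\ell-1}}-\frac1{L^2}\sum_{k\ne\ell}\frac{e^{-t}}{Z_\ell(Z_k+1)}.$$

**Theorem 2** (Fed-SC with TSC). *Assume the local conditions. Let $q$ be a positive integer in $[c_1\log(r'\max_\ell Z_\ell),\ \min_\ell Z_\ell/6]$, where $c_1=2^{\max_\ell d_\ell+1}$. Suppose that*
$$\max_{k\ne\ell}\frac{\operatorname{aff}(\mathcal S_\ell,\mathcal S_k)}{\sqrt{d_\ell\wedge d_k}}\le\Big(15\log\sum_\ell r'Z_\ell\Big)^{-1}.\tag{3}$$
*Then the clustering is exact with probability at least*
$$1-\frac4{\sum_\ell Z_\ell}-\sum_\ell\Big(Z_\ell e^{-2(Z_\ell-1)/9}+Z_\ell^{-2}\Big).$$

**Remark 2.** Theorem 1 of [1] has $e^{-t/4}$ in place of $e^{-t}$, and it leaves $c$ and $t$ unspecified. They are inherited from [4, Theorem 2.8]. There $c$ is a positive function of $\rho>1$, equal to $1/\sqrt8$ for large $\rho$, and the logarithm carries a multiplier of at least $4\sqrt2$.

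Our statement covers these values. For $t\ge4$, applying it with $t/4$ gives the bound of [1] with the constant $4c(\rho)$, whose limit $\sqrt2/3$ exceeds $1/\sqrt8$. For $0<t<1$, the case $t=1$ gives the bound of [1] with the constant $t\,c(\rho)$.

Theorem 2 of [1] has the larger constant $c_1=18(12\pi)^{\max_\ell d_\ell-1}$. Its probability bound has $10$, $2Z_\ell^{-2}$ and an unspecified constant where ours has $4$, $Z_\ell^{-2}$ and $2/9$.

### C. Proof of Main Theorems

The proof has three steps.

1. Lemmas 1 and 2 show that the samples are independent and uniform on the true subspaces.
2. For each sample we find a vector whose inner products with all samples of other labels are below $1$ in absolute value. For SSC it is the dual point, and for TSC it is a multiple of the sample itself. Lemma 3 handles both.
3. Lemma 4 supplies connectivity for TSC.

**Lemma 1.** *Let $\nu=\nu(x,Y)$, and let $Y'$ be a finite family with $|\langle\nu,y\rangle|<1$ for all $y\in Y'$. Then every representation of $x$ by $Y\cup Y'$ of least $\ell_1$ norm vanishes on $Y'$.*

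*Proof.* By linear programming duality, $x$ has a representation by $Y$ of $\ell_1$ norm $\langle\nu,x\rangle$. Any representation $x=\sum b_yy$ that uses $Y'$ costs more, since $\langle\nu,x\rangle=\sum b_y\langle\nu,y\rangle<\sum|b_y|$. □

**Lemma 2.** *Under the local conditions, every local cluster has a single label $\ell$ and spans $\mathcal S_\ell$.*

*Proof.* Let $x\in X_\ell^{(z)}$, $Y=X_\ell^{(z)}\setminus x$ and $\nu=\nu(x,Y)$. Since $x$ belongs to a subfamily of $X_\ell^{(z)}$ of size $N'_\ell$, the symmetric body $\mathcal P(Y)$ contains the centered ball of $\mathcal S_\ell$ of radius $\gamma_\ell$. As $\langle\nu,\cdot\rangle\le1$ on $\mathcal P(Y)$, we get $\|\nu\|\le1/\gamma_\ell$. Hence $|\langle\nu,y\rangle|\le\tilde\mu_\ell/\gamma_\ell<1$ for every point $y$ of another label on the device. By Lemma 1, the local graph has SEP.

The component of $x$ contains $x$ and the points representing it, so it is linearly dependent. By general position it has more than $d_\ell$ points and spans $\mathcal S_\ell$. □

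Thus the samples are independent, those in $\Theta_\ell$ are uniform on the unit sphere of $\mathcal S_\ell$, and
$$Z_\ell\le n_\ell\le r'Z_\ell .$$
Moreover, SEP and exact clustering pass from the server's graph to the induced graph. It remains to study the server.

**Lemma 3.** *Let $u\in\mathcal S_\ell$ and $y\in\mathcal S_k$ be independent uniform unit vectors. Let $a,\tau>0$ and $R=\sqrt{1+d_\ell/a^2}$.*

*(a) For every fixed $\nu\in\mathcal S_\ell$ with $\|\nu\|\ge R$, we have $\Pr(|\langle\nu,u\rangle|\le1)\le F(a)$.*

*(b) If $\tau(1+\tau/a^2)\operatorname{aff}(\mathcal S_\ell,\mathcal S_k)^2<d_k$, then $\Pr(R|\langle u,y\rangle|\ge1)\le4e^{-3\tau/8}$.*

*Proof.* Write $d=d_\ell$ and $u=g/\|g\|$, with $g$ a standard Gaussian vector in $\mathcal S_\ell$.

(a) Take the first axis along $\nu$. The event implies $R^2g_1^2\le\|g\|^2$, that is, $|g_1|\le aH$, where $H=\sqrt{(g_2^2+\dots+g_d^2)/d}$. The variable $H$ is independent of $g_1$, and $\mathbb EH\le1$. Since $F$ is increasing and concave on $[0,\infty)$, the probability is at most $\mathbb EF(aH)\le F(a)$.

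(b) Let $A\neq0$ be a linear map on $\mathcal S_\ell$. In a basis of right singular vectors, $d\|Au\|^2/\|A\|_F^2$ is a convex combination of the variables $du_j^2=\mathbb E[g_j^2\mid u]$. Jensen's inequality gives
$$\mathbb E\exp\Big(\frac38\cdot\frac{d\|Au\|^2}{\|A\|_F^2}\Big)\le\mathbb Ee^{3g_1^2/8}=2 .$$
By Markov's inequality,
$$\Pr\big(d\|Au\|^2>\tau\|A\|_F^2\big)\le2e^{-3\tau/8},\tag{4}$$
which also holds for $A=0$.

Put $w=P_\ell y$. Apply (4) in $\mathcal S_k$ to $y$ and $P_\ell$. Then, given $y$, apply it to $u$ and $\langle w,\cdot\rangle$. Except with probability $4e^{-3\tau/8}$, we have both $d_k\|w\|^2\le\tau\operatorname{aff}(\mathcal S_\ell,\mathcal S_k)^2$ and $d\langle u,w\rangle^2\le\tau\|w\|^2$. In that case
$$R^2\langle u,y\rangle^2=\langle u,w\rangle^2+\frac{d\langle u,w\rangle^2}{a^2}\le\Big(1+\frac\tau{a^2}\Big)\|w\|^2<1.\qquad\square$$

*Proof of Theorem 1.* Fix $\ell$ and write $d=d_\ell$, $\rho=\rho_\ell$, $m=Z_\ell-1=\rho d$, $a=a(\rho)$ and $R=\sqrt{1+d/a^2}$. Almost surely, any $d$ samples in $\Theta_\ell$ are linearly independent. For $\theta\in\Theta_\ell$, put $\nu_\theta=\nu(\theta,\Theta_\ell\setminus\theta)$ and $u_\theta=\nu_\theta/\|\nu_\theta\|$.

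*Lengths.* Let $Y$ be a fixed subfamily of $m$ samples from $\Theta_\ell$. Every vertex of the polytope $Q(Y)$ solves the equations $\langle\nu,y\rangle=\pm1$ for some $d$ members $y$ of $Y$. There are $2^d\binom md\le(2e\rho)^d$ such systems. Condition on the $d$ members of one system. If its solution has norm above $R$, then by Lemma 3(a) it satisfies the other $m-d$ constraints with probability at most $F(a)^{m-d}$. Since the norm is maximized at a vertex, (1) gives
$$\Pr\Big(\max_{\nu\in Q(Y)}\|\nu\|>R\Big)\le\big(2e\rho F(a)^{\rho-1}\big)^d=e^{-d\sqrt\rho}.$$

Fix $Z_\ell$ samples of $\Theta_\ell$, and apply this bound to their $Z_\ell$ subfamilies of size $m$. Every $\theta\in\Theta_\ell$ is absent from one such $Y$, and then $\nu_\theta\in Q(Y)$. So $\|\nu_\theta\|\le R$ for all $\theta\in\Theta_\ell$, except with probability $Z_\ell e^{-\sqrt{d_\ell}\sqrt{Z_\ell-1}}$.

*Directions.* Dual points commute with orthogonal maps of $\mathcal S_\ell$, and these maps preserve the law of $\Theta_\ell$. Hence each $u_\theta$ is a uniform unit vector of $\mathcal S_\ell$, independent of the samples of other labels.

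Fix $k\ne\ell$, and put $\Lambda=\log[Lr'Z_\ell(r'Z_k+1)]$ and $\tau=8t\Lambda$. Then $\Lambda\ge\log\rho$. Also $\Lambda\ge\log24>3$, because $Z_\ell,Z_k\ge3$. By (2) and (1),
$$\tau\Big(1+\frac\tau{a^2}\Big)\frac{\operatorname{aff}(\mathcal S_\ell,\mathcal S_k)^2}{d_k}<c(\rho)^2\Big(\frac{8\log\rho}{t\Lambda}+\frac{64\log\rho}{a^2}\Big)\le1.$$
By Lemma 3(b), $R|\langle u_\theta,y\rangle|<1$ for all $\theta\in\Theta_\ell$ and $y\in\Theta_k$, except with probability
$$4r'^2Z_\ell Z_k\,e^{-3t\Lambda}\le\frac{4e^{2\Lambda-3t\Lambda}}{L^2Z_\ell(Z_k+1)}\le\frac{e^{-t}}{L^2Z_\ell(Z_k+1)}.$$
The last step uses $4e^{2\Lambda-3t\Lambda}\le4e^{-3t}\le e^{-t}$.

Take a union bound over $\ell$ and $k$. Outside the exceptional events, $|\langle\nu_\theta,y\rangle|<1$ whenever $\theta$ and $y$ have different labels. Lemma 1 now gives SEP. □

**Lemma 4.** *For $1\le q<m$, the TSC graph of $m$ independent uniform unit vectors $x_1,\dots,x_m\in\mathbb R^d$ is disconnected with probability at most $m^2\exp(-2^{1-d}q)$.*

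*Proof.* If $d=1$, all distances vanish and every other point is joined to the first. Let $d\ge2$, so that ties have probability zero. A ball of radius $s\le\pi/2$ has measure proportional to $\int_0^s\sin^{d-2}\varphi\,d\varphi$. Since $\sin2\varphi\le2\sin\varphi$, halving the radius keeps at least a fraction $2^{1-d}$ of the measure.

For $i<j$, let $s=\operatorname{dist}(x_i,x_j)$. Let $B_{ij}$ be the open ball of radius $s$ about $x_i$, and let $D_{ij}$ be the open ball of radius $s/2$ about the midpoint of the pair with respect to $\operatorname{dist}$. Every point of $D_{ij}$ is at distance less than $s$ from both $x_i$ and $x_j$. In particular, $D_{ij}\subseteq B_{ij}$.

If the graph is disconnected, take a closest pair $x_i,x_j$ in different components. They are not adjacent, so $B_{ij}$ contains at least $q$ of the other points. None of these lies in $D_{ij}$, because such a point would form a closer pair in different components with $x_i$ or with $x_j$.

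Now fix $i<j$, and condition on $x_i$, $x_j$ and the indices of the other points that fall in $B_{ij}$. Those points are independent and uniform in $B_{ij}$. If there are at least $q$ of them, they all miss $D_{ij}$ with probability at most $(1-2^{1-d})^q\le\exp(-2^{1-d}q)$. Summing over the pairs proves the lemma. □

*Proof of Theorem 2.* Put $M=\sum_\ell r'Z_\ell$, which bounds the number of samples, and note that $M\ge Z_\ell\ge6$. Take $a=3/5$, $\tau=8\log M$ and $R_\ell=\sqrt{1+d_\ell/a^2}$.

*Different labels.* We have $\tau(1+\tau/a^2)=8\log M+\frac{1600}9\log^2M<(15\log M)^2$. By (3), Lemma 3(b) applies. So $R_\ell|\langle\theta,y\rangle|<1$ for all $k\ne\ell$, $\theta\in\Theta_\ell$ and $y\in\Theta_k$, except with probability $M^2\cdot4M^{-3}\le4/\sum_\ell Z_\ell$.

*Equal labels.* We have $F(a)\le a\sqrt{2/\pi}<1/2$. Condition on $\theta\in\Theta_\ell$. By Lemma 3(a), the other $n_\ell-1$ samples $y\in\Theta_\ell$ satisfy $R_\ell|\langle\theta,y\rangle|>1$ independently, each with probability at least $1/2$. Since $q-1\le(n_\ell-1)/6$, Hoeffding's inequality [14] bounds the probability that fewer than $q$ of them do so by
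$$e^{-2(1/2-1/6)^2(n_\ell-1)}=e^{-2(n_\ell-1)/9}.$$
The function $xe^{-2(x-1)/9}$ decreases for $x\ge6$, so the union over $\theta\in\Theta_\ell$ has probability at most $Z_\ell e^{-2(Z_\ell-1)/9}$.

*Connectivity.* Outside these events, the $q$ nearest neighbors of every sample share its label. The server's graph is then the disjoint union of the TSC graphs of the families $\Theta_\ell$ taken alone. Since $q\ge2^{d_\ell+1}\log n_\ell$, Lemma 4 shows that the $\ell$th of these graphs is disconnected with probability at most $n_\ell^{-2}\le Z_\ell^{-2}$. A union bound completes the proof. □

## VI. A Counterexample for Pooled Dual Directions

Suppose that $V_\ell$ contains only the directions of the pooled dual points $\nu(x,X_\ell\setminus x)$, as in a literal reading of [1, Definitions 1 and 3]. We show that Lemma 1 of [1] then fails, and with it both guarantees for the scheme of Section IV.

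**Construction.** Let $Z$ be large and even, put $\delta=\pi/(3Z)$, and choose $s$ with
$$\sin(\delta/2)<s<\tan(\delta/2).$$
In a plane $\mathcal S_0$, write $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $w=e((\pi+\delta)/2)$. Let $f_1,\dots,f_Z$ be the unit vertices of a centered regular simplex in $\mathcal S_0^\perp$. For $k\in[Z]$, let $\mathcal S_k$ be the line spanned by
$$y_k=sw+\sqrt{1-s^2}\,f_k .$$
Device $z$ holds $e(j\delta)$ for $j=3z-3,\,3z-2,\,3z-1$, together with $\pm y_k$ for every $k$.

**The hypotheses hold.** The size and general position requirements are immediate. Each line has inradius $1$ and incoherence below $1$. In the plane, $\gamma_0=\sin(\delta/2)$, and the pooled dual problem of $e(j\delta)$ has the unique solution $e(j\delta)/\cos\delta$. The angle between $w$ and $e(j\delta)$ is an odd multiple of $\delta/2$, so
$$\tilde\mu_0\le s\cos(\delta/2)<\gamma_0 .$$
All affinities are $O(1/Z)$, while $L$ and $r'$ are $O(Z)$. So for any fixed constants and large $Z$, conditions (2) and (3) hold and an admissible $q$ exists. Both probability bounds tend to $1$.

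**The conclusions fail.** On device 1, the only representation of $e(2\delta)$ by the other points of its label is $2\cos\delta\,e(\delta)-e(0)$, with $\ell_1$ norm $2\cos\delta+1$. But $e(\delta)-e(0)=2\sin(\delta/2)\,w$ and $\sum_ky_k=Zsw$, so
$$e(2\delta)=(2\cos\delta-1)\,e(\delta)+\frac{2\sin(\delta/2)}{sZ}\sum_{k=1}^Zy_k .$$
This representation has smaller $\ell_1$ norm, because $s>\sin(\delta/2)$. Every optimal representation therefore uses another label, and some local cluster is mixed.

## VII. Conclusion

Both guarantees for Fed-SC follow from linear programming duality, one Gaussian comparison, a count of vertices and a closest-pair argument. The proof uses no earlier theorem on subspace clustering, no concentration of measure on the sphere and no partition of the sphere. It also shows that the deterministic hypothesis must control the dual directions of the problems that the devices actually solve.
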